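# The number of trials needed to distinguish similar alternatives, without a noise model

Claude

*Autonomous unpublished manuscript*

A/B tests and sensory panels often ask a rater to order a slate of items drawn from two sources. Exact trial counts for such experiments have been derived by fixing a noise law and a slate size and letting a location shift vanish. We determine the asymptotically exact number of trials for two arbitrary distributions of independent scores, uniformly over the size $n$ of a balanced slate. Our hypothesis is that the alternatives are similar: a single ranking of $N$ items from each cannot distinguish them, where $n\log N/N$ is small. The answer is an explicit two-term formula, attained by a quadratic rank statistic. The logarithm in the hypothesis is necessary. For similar alternatives, we also show that not knowing the two distributions multiplies the number of trials by at most $O(\sqrt{n\log n})$, and in the worst case by at least $\Omega(\sqrt n)$.

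discrete choice | rank tests | sample complexity

**Significance**

An experimenter comparing two products seldom knows that the scores follow a textbook distribution, or that the products differ only in their means. We give one formula for the number of ranking trials that covers differences of every shape, provided the slate is balanced and well below the size at which one trial would decide the question. Although a ranking has exponentially many outcomes, nearly all of its information is then carried by single positions and pairs of positions.

---

Suppose a brewer pours several glasses from each of two recipes and asks a taster to put them in order. The new recipe may be slightly better on average. It may instead be equally good but less consistent, or the same except for an occasional flawed bottle. Two recommendation algorithms may differ in the same ways. In each case the experimenter must decide how many trials to run.

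Chierichetti, Kumar, and Tomkins (1) answered this question for Thurstone's model (2) with Gumbel noise. For a fixed slate and a vanishing shift $\epsilon$, they computed the leading constant for several families of tests, and showed that the Partition test needs $\Omega(\epsilon^{-4})$ trials. They also noted that real scores need not be Gumbel, and that the shape of the noise affects which test is best.

Classical rank theory supplies part of a general answer. Hoeffding (3) expressed the likelihood of a ranking as an integral. Its first-order expansion along a smooth family yields the locally optimal linear rank tests (4), but the first-order term can vanish. Lehmann's four-item statistic (5) and the runs test (6) detect general differences, and Diakonikolas, Kane, and Nikishkin (7) used adjacent pairs in one large ranking to obtain worst-case optimal testers. Related work shows that short patterns force a word to be quasirandom (8), and decomposes pattern statistics by degree (9). These results do not determine the number of trials for a given arbitrary pair.

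In this work, we determine that number for every similar pair. The main step is an inequality, with constants independent of the slate size, showing that all interactions among three or more positions are negligible compared with the interactions between two.

## Formal Model

The alternatives are distributions $F$ and $G$ on the real line. Each item receives an independent score from its alternative, and ties are broken uniformly at random. Replace each score by its quantile under $(F+G)/2$, randomizing at atoms. This preserves the law of the ranking, and gives $F$ and $G$ the densities $1+h$ and $1-h$ on $[0,1]$, where
$$|h|\le1,\qquad \int_0^1h=0.$$
We write $H(u)=\int_0^uh$. No smoothness is assumed.

The slate size $n\ge4$ is even, and a *balanced* slate has $n/2$ items from each alternative. Its ranking is summarized by a word $y\in\{\pm1\}^n$, where $y_i=1$ if the $i$th lowest item comes from $F$. Under the null hypothesis of identical alternatives, all balanced words are equally likely. Let $U_1<\dots<U_n$ be uniform order statistics. The likelihood ratio is (3)
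$$L(y)=\mathbb E\prod_{i=1}^n\bigl(1+y_ih(U_i)\bigr)=\sum_{S\subseteq[n]}c_S\prod_{i\in S}y_i,\qquad c_S=\mathbb E\prod_{i\in S}h(U_i).$$
Let $L^{(d)}$ be the part with $|S|=d$, and let $W_d(n)=\sum_{|S|=d}c_S^2$.

For $N\ge2$, call the alternatives **$N$-similar** if no test based on a single ranking of $N$ items from each has both error probabilities at most $1/3$. We put
$$\Delta=\frac{n\log N}{N}.$$

## Families of Tests

In each trial, the experimenter may show up to $n/2$ fresh items from each alternative and ask any question about their order. These choices may be adaptive. Every such trial can be simulated from one balanced word, so the balanced Permutation test of ref. 1 is optimal in this class. We consider three ways of using its outcomes:

- **Tailored test:** any decision rule, designed with knowledge of $F$ and $G$. We let $T_n(\delta)$ be the fewest trials with which such a rule has both error probabilities at most $\delta$.
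- **Quadratic test:** the tailored test that thresholds the average over trials of $\sum_ic_iy_i+\sum_{i<j}c_{ij}y_iy_j$.
- **Universal test:** a rule that does not depend on $F$ or $G$.

## Sample Complexity Results

All proofs appear in the *SI Appendix* below. The letters $C$, $c$, and $\Delta_0$ denote positive absolute constants.

**Theorem 1.** *Fix $0<\delta<1/2$. For every even $n\ge4$ and all distinct $N$-similar alternatives,*
$$T_n(\delta)=(1+o(1))\cdot\frac{8\,\mathrm{inverf}(1-2\delta)^2}{\Phi_n},\qquad\Phi_n=A_n+B_n,\tag{1}$$
*where*
$$A_n=\frac n{n-1}\sum_ic_i^2,\qquad B_n=\frac{n}{(n-1)(n-3)}\Bigl[(n-2)\sum_{i<j}c_{ij}^2-\sum_i\Bigl(\sum_{j\ne i}c_{ij}\Bigr)^2\Bigr].$$
*The $o(1)$ term tends to zero as $\Delta\to0$, uniformly in $n$, $F$, and $G$. The Quadratic test with threshold $\Phi_n/2$ attains this number of trials.*

The theorem has several consequences:

- The leading constant is exact, and it is computed from one- and two-dimensional integrals. As in the Gumbel model, the limiting ratio between two trial counts does not depend on $\delta$.
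- The hypothesis has a simple sufficient condition. If $N\int h^2\le1/20$, even the $2N$ numerical scores have $\chi^2$ divergence at most $e^{1/10}-1$ from the null, so the pair is $N$-similar. The hypothesis also admits finely interleaved alternatives with disjoint supports, for which $|h|=1$ everywhere.
- We always have $B_n\ge192(\int H^2)^2>0$ (*SI Appendix*, section 3). For $h=\epsilon g$, $\Phi_n=\epsilon^2A_n(g)+\epsilon^4B_n(g)$. Along such a family, the optimal number of trials therefore grows as $\epsilon^{-2}$ or as $\epsilon^{-4}$, and Eq. 1 describes the crossover.

For fixed $n$ and $g$, the case $h=\epsilon g$ is a Taylor expansion. The content of *Theorem 1* is its uniformity, which comes from the following inequality.

**Theorem 2.** *For even $n\ge4$ and $N$-similar alternatives with $\Delta\le\Delta_0$,*
$$\sum_{d\ge3}W_d(n)\le C\Delta^{1/3}\,W_2(n).$$
*Moreover, $W_2(n)\le C\Delta$ and $W_1(n)^2\le C\,W_2(n)$.*

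One might expect $n/N\to0$ to be enough. It is not.

**Theorem 3.** *For every sufficiently large $\ell$, and all even $n$ large enough in terms of $\ell$, there are $N$-similar alternatives with $N=\lfloor n\log n/(32\ell)\rfloor$ and*
$$T_n(1/3)\le Ce^{-c\ell}/\Phi_n.$$

Here $\Delta\to32\ell$. Letting $\ell$ grow slowly shows that $\log N$ cannot be replaced by any function of smaller order, even if Eq. 1 is required to hold only up to constants.

Our last result concerns an experimenter who does not know the alternatives. Comparing a universal test with the best tailored one follows the competitive viewpoint of Acharya et al. (10).

**Theorem 4.** *For even $n\ge4$ and $0<\phi\le1$, there is a universal test using at most $C\sqrt{n\log n}/\phi$ trials that has both error probabilities at most $1/3$ for every $N$-similar pair with $\Delta\le\Delta_0$ and $\Phi_n\ge\phi$. If $\phi$ is small enough in terms of $n$, every test with this guarantee needs at least $\sqrt n/(2\phi)$ trials.*

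## Leading Coefficients Compared

For Gumbel noise with shift $\epsilon\to0$ and fixed $n$, we have $c_i=\frac\epsilon2\bigl(1-\sum_{j=i}^n1/j\bigr)+o(\epsilon)$. The term $A_n$ dominates, and
$$\Phi_n\sim\frac{\epsilon^2n}{4(n-1)}\Bigl(n-\sum_{j=1}^n\frac1j\Bigr).$$
This recovers the balanced Permutation coefficient of ref. 1.

At the other extreme, suppose $h$ is orthogonal to all polynomials of degree less than $n$. Then $A_n=0$: each position is equally likely to hold either alternative, so every linear rank statistic has its null mean. The trial count is governed entirely by $B_n$.

The example in *Theorem 3* shows how both terms can miss a difference. There the alternatives differ only on a narrow band of scores, which produces a conspicuous run at an uncertain position. The factor $\log N$ in our hypothesis is the cost of searching for that position.

## Discussion

For similar alternatives, a ranking can be reduced to a quadratic statistic at no asymptotic cost, whatever the noise law. Our results assume independent scores and balanced slates. The absolute constants in the proofs are large, and we have not tried to optimize them. Two questions remain open: a uniform formula for unbalanced slates, and the removal of the $\sqrt{\log n}$ gap in *Theorem 4*.

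---

# SI Appendix

We write $X\lesssim Y$ for $X\le CY$. The proof of *Theorem 2* uses the two-copy second-moment method (11) and Khas'minskii's argument for exponential moments (12).

## 1. Background

Besides Burkholder's inequality, the Lindeberg–Feller theorem, and Le Cam's lemmas (13), we use two published facts.

**Hypercontractivity.** A polynomial $q$ of degree at most two satisfies $\|q\|_4\le3\|q\|_2$ under the uniform law on $\{\pm1\}^n$ (14). It satisfies $\|q\|_4\lesssim\|q\|_2$ under the uniform law on balanced words (15, 16).

**The Bernstein–Durrmeyer spectrum (17).** Let $f$ be square integrable on $\{0<u<v<1\}$, and let $f_k$ be its component in the orthogonal polynomials of degree $k$ for Lebesgue measure. Then
$$\sum_{i<j}\bigl(\mathbb Ef(U_i,U_j)\bigr)^2=n(n-1)\sum_k\lambda_{n-2,k}\|f_k\|_2^2,\qquad\lambda_{m,k}=\prod_{j=0}^{k-1}\frac{m-j}{m+3+j}.\tag{2}$$

In a *coin-flip slate*, each item's source is chosen by a fair coin. Its word is uniform on the cube under the null, and its likelihood ratio is again $L$. The same formula for $L$ holds for a slate with $s$ items from $F$ and $w$ from $G$. We write $\|\cdot\|_{s,w}$ for the null $L^2$ norm in that case, and $\|\cdot\|$ for the balanced case.

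For a function $f$ and an interval $J$, define $W_d(n;f,J)$ as above, using $f$ and $n$ uniform points in $J$.

**Lemma 1.** *(a) $W_d(n;f,J)$ is nondecreasing in $n$. (b) For any set $\mathcal D$ of degrees, $\|\sum_{d\in\mathcal D}L^{(d)}\|_{s,w}$ is nondecreasing in $s$ and $w$.*

*Proof.* (a) Retain a random $n$-subset of the ranks of a larger sample. Each coefficient of the smaller sample is an average of coefficients of the larger one. For a fixed retained subset, distinct sets $S$ have distinct images. Apply Jensen's inequality.

(b) Delete random items of each type. Under the null, the smaller likelihood ratio is the conditional expectation of the larger one. This holds for $\theta h$ for all $\theta\in[0,1]$, and hence for each degree separately. Apply Jensen's inequality again. ∎

Put $n^+=n+2\lceil\sqrt n\rceil\le2n$. By Chebyshev's inequality, a coin-flip slate of size $n^+$ has at least $n/2$ items of each type with probability at least $1/2$. Lemma 1 and Parseval's identity give
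$$\Bigl\|\sum_{d\in\mathcal D}L^{(d)}\Bigr\|^2\le2\sum_{d\in\mathcal D}W_d(n^+).\tag{3}$$

For $|f|\le1$ and an interval $Q$ with left endpoint $x$, define
$$D(u)=\frac1{|Q|}\int_x^{x+u|Q|}f,\qquad\rho(Q)^2=\int_0^1\bigl[D(u)^2+(D(u)-D(1))^2\bigr]du,$$
and let $\mathrm{osc}(Q)=\max D-\min D\le1$. Since $D$ is 1-Lipschitz and $D(0)=0$,
$$\mathrm{osc}(Q)^3/64\le\rho(Q)^2\le2\,\mathrm{osc}(Q)^2.\tag{4}$$

**Lemma 2.** *Place $k$ independent points in disjoint intervals, a prescribed number uniformly in each, and order them as $X_1<\dots<X_k$. Let $\sigma^2$ be the sum, over the points, of $\rho^2$ of the containing interval. Let $\rho_*$ bound the oscillations of the intervals. Then $|\mathbb E\prod_{i\in S}f(X_i)|$ is at most*
$$24k^3\sigma\ \text{ if }|S|\ge1,\qquad24k^3\sigma^2\ \text{ if }|S|\ge2,\qquad24k^3\rho_*\sigma^2\ \text{ if }|S|\ge3.$$

*Proof.* First take one interval, rescaled to $[0,1]$. Select $p\le3$ indices of $S$ and integrate over those points, keeping the others fixed. A maximal run of $a$ selected points between neighbors $x<x'$ contributes $(D(x')-D(x))^a/a!$. Bound the remaining factors $f$ by one.

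The expectation is then at most $k^p\,\mathbb E(2D^*)^p$ in absolute value, where $D^*$ is the maximum of $|D|$ over the endpoint $1$ and $k-p$ independent uniform points. We have $D^*\le\rho_*$ and $\mathbb E(D^*)^2\le(k+2)\rho^2\le3\sigma^2$. For several intervals, the expectation factors, and we multiply these bounds. ∎

**Lemma 3** (Khas'minskii). *Let $a_1,\dots,a_n\ge0$ be adapted to $(\mathcal F_j)$, with $\mathbb E[\sum_{l>j}a_l\mid\mathcal F_j]\le1/2$ for all $j$. Then $\mathbb E\prod_j(1+a_j)\le1+2\,\mathbb E\sum_ja_j$.*

*Proof.* Use $\prod_{l>j}(1+a_l)=1+\sum_{l>j}a_l\prod_{m>l}(1+a_m)$. Backward induction shows that the conditional expectation of this product given $\mathcal F_j$ is at most $2$. The identity at $j=0$ then gives the claim. ∎

## 2. The Degree-Two Inequality

### 2.1. A grid adapted to the alternatives

Let $b=2^{-13}$. Let $\kappa\le b/100$ be the reciprocal of an integer; it is an absolute constant, fixed in Lemma 5. Set $\tau=\kappa/n$.

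For $0<j<1/\tau$, choose a point of $[j\tau-\tau/4,\,j\tau+\tau/4]$ at which $H$ equals its average over that interval. These points, with $0$ and $1$, divide $[0,1]$ into *cells* of length between $\tau/2$ and $3\tau/2$. Fix grid points $t_-\in[b,2b]$ and $t_+\in[1-2b,1-b]$, and put
$$h_1=h\mathbf 1_{[0,t_+]},\qquad h_2=h\mathbf 1_{[t_-,1]}.$$

Each $f\in\{h,h_1,h_2\}$ has the following *averaging property*: at every interior grid point, its primitive $H_f$ equals its average over an interval of length $\tau/2$ inside the two adjacent cells. When $f$ vanishes on an adjacent cell, take an interval in that cell. Otherwise, take the interval that defined the grid point.

We write $\rho(u)$ for the value of $\rho$ on the cell containing $u$. An interval is *admissible* if it is a union of cells and has length at least $b$.

**Lemma 4.** *Let $f\in\{h,h_1,h_2\}$, let $\rho$ be defined from $f$, and let $J$ be admissible. Then*
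$$W_1(n;\rho^2,J)\lesssim W_2(n;f,J).$$
*Also, $\rho(Q)^4\lesssim W_2(n;f,J)$ for the first and last cells $Q$ of $J$.*

*Proof.* Take the order statistics in $J$, let $U_0$ and $U_{n+1}$ be its endpoints, and put $e_j=\mathbb Ef(U_j)f(U_{j+1})$. Given $U_{j-1}$ and $U_{j+2}$, the two points between them form an unordered uniform pair. Thus $e_j$ is the expected square of the average of $f$ on $(U_{j-1},U_{j+2})$. In particular, $e_j\ge0$ and $\sum_je_j^2\le W_2(n;f,J)$.

Let $Q$ be the first cell, with left endpoint $s$. The density of $U_3$ and the averaging property give
$$e_1\gtrsim n^3\int_s^{s+3\tau}(H_f(v)-H_f(s))^2dv\gtrsim\rho(Q)^2.$$
Also, $\mathbb P(U_i\in Q)\le1/i!$. The last cell is symmetric. This proves the second claim and handles the contribution of these two cells to the first.

For any other cell $Q$, let $Q^+\subseteq J$ be its union with its two neighbors. The averaging property gives
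$$\rho(Q)^2\lesssim n^4\iint_{Q^+\times Q^+}(H_f(u)-H_f(v))^2\,du\,dv.$$
Let $\pi_Q(m)$ be the probability that $n-4$ uniform points in $J$ all avoid $Q^+$, with exactly $m$ to its left. For $u<v$ in $Q^+$, the density of $(U_{m+1},U_{m+4})$ is $\gtrsim n^4(v-u)^2\pi_Q(m)$. The sets $Q^+$ have bounded overlap, so
$$\sum_Q\rho(Q)^2\pi_Q(m)\lesssim e_{m+2}\qquad(0\le m\le n-4).\tag{5}$$

We next claim that
$$\mathbb P(U_i\in Q)\le\sum_{l\ge0}\frac1{l!}\sum_{|m-i|\le l+4}\pi_Q(m).\tag{6}$$
Choosing the point of rank $i$ and placing it in $Q$ costs a factor $n|Q|/|J|\le1$. Disregard three other points, and suppose that exactly $l$ of the remaining $n-4$ lie in $Q^+$. Put $q=|Q^+|/|J|$. Choosing these $l$ points and requiring them instead to lie outside $Q^+$ costs a factor at most $(nq/(1-q))^l/l!\le1/l!$. The number of points to the left of $Q^+$ is then within $l+4$ of $i$. This proves Eq. 6.

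By Eqs. 5 and 6, the contribution of these cells to the sequence $(\mathbb E\rho(U_i)^2)_i$ is bounded by the convolution of $(e_j)$ with a fixed summable sequence. Young's inequality finishes the proof. ∎

### 2.2. Two independent copies

Fix $f\in\{h,h_1,h_2\}$, admissible intervals $J,J'$, and $r\le n$. Let $(U_i)$ and $(U_i')$ be independent ordered samples of $r$ uniform points in $J$ and $J'$. Let $\mathcal G$ record the cell of every point, and put
$$\gamma_S=\mathbb E\Bigl[\prod_{i\in S}f(U_i)\Bigm|\mathcal G\Bigr],\qquad Z_d=\sum_{|S|=d}\gamma_S\gamma_S',\qquad Z=\sum_{d\ge0}Z_d,\qquad\xi_A=\sum_{i\in A}\gamma_i\gamma_i'.$$
Primes refer to the second copy. When $J=J'$, we have $\mathbb EZ_d=W_d(r;f,J)$.

Join ranks $i$ and $i+1$ if they share a cell in at least one copy. The resulting intervals of ranks are *clusters*. Different clusters are conditionally independent given $\mathcal G$.

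For a cluster of size $k$, let $v_d$ be the sum of $\gamma_S\gamma_S'$ over its $d$-element subsets, and let $V=\sum_{d\ge1}v_d$. Then $1+V$ is the conditional expectation of $\prod(1+f(U_i)f(U_i'))$ over the cluster. Hence
$$Z=\prod_{\text{clusters}}(1+V),\qquad0\le1+V\le2^k,\qquad|v_1|\le k.$$
With $\zeta=v_2-v_1^2/2$, we also have
$$Z_1=\sum_{\text{clusters}}v_1,\qquad Z_2=\frac{Z_1^2}2+\sum_{\text{clusters}}\zeta.\tag{7}$$

Let $z=(\sum\rho(U_i)^2)(\sum\rho(U_i')^2)$, with both sums over the cluster. Let $\rho_*$ be the largest oscillation of a cell for $h$, so that $z\le4k^2\rho_*^4$. Let $m_d$ be the sum of $|\gamma_S\gamma_S'|$ over the subsets of the cluster with $|S|\ge d$. By Lemma 2,
$$m_1^2\le K^kz,\qquad m_2\le K^kz,\qquad m_3\le K^k\rho_*^2z,\tag{8}$$
where $K\ge1$ is a numerical constant independent of $\kappa$.

After enlarging $K$, each cluster has a number $\tilde\zeta$ such that
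$$1+V\le e^{v_1+\tilde\zeta},\qquad|\tilde\zeta|\le w:=\min(2k,K^kz),\qquad\tilde\zeta-\zeta\le K^k\rho_*^2z.\tag{9}$$
Indeed, $1+V\le\exp(V-V^2/2+V^3/3)$. By Eq. 8, this exponent is $v_1+\zeta$ up to an error of at most $C^k\rho_*^2z$. Add this error bound to $\zeta$, and clip the result to $[-2k,2k]$. Clipping from above is harmless because $1+V\le2^k$ and $v_1\ge-k$. Clipping from below adds at most $\zeta^2\le C^k\rho_*^2z$.

Finally, put $K_1=(eK)^{200}$, $Y=K_1^kz$, and $R=\sum_{\text{clusters}}w$.

**Lemma 5.** *If $\kappa$ is small enough, then for every set $A$ of ranks,*
$$\mathbb E\xi_A^2+\mathbb E\sum_{\text{clusters}}Y\lesssim\sqrt{W_2(n;f,J)\,W_2(n;f,J')}.$$

*Proof.* Consider a possible cluster $\{a+1,\dots,a+k\}$ and one term $\rho(U_{a+i})^2\rho(U'_{a+i'})^2$ of $z$. Each of its $k-1$ gaps is *short*, meaning of length at most $2\tau$, in at least one copy. Fix one of the $2^{k-1}$ assignments of gaps to copies.

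Suppose that $g$ gaps are assigned to the first copy, of which $g_0$ lie below rank $a+i$. For each, integrate out its endpoint farther from rank $a+i$, starting with the outermost. Each such point ranges over a length of at most $2\tau$. The ordered sample has constant density $r!/|J|^r$, so
$$\mathbb E\bigl[\rho(U_{a+i})^2;\text{ these gaps are short}\bigr]\le(2\kappa/b)^g\,\mathbb E\rho(\tilde U_{a+i-g_0})^2,$$
where $\tilde U$ is an ordered sample of $r-g$ points in $J$. The second copy is treated in the same way.

Sum over $a$ using Cauchy–Schwarz and Lemmas 1(a) and 4. This gives
$$\mathbb E\sum Y\lesssim\sqrt{W_2(n;f,J)W_2(n;f,J')}\ \sum_{k\ge1}k^2K_1^k(4\kappa/b)^{k-1}.$$
We fix $\kappa$ so that the series converges.

If $i$ and $j$ lie in different clusters, then $\gamma_{ij}=\gamma_i\gamma_j$ in both copies. By Eq. 8,
$$\xi_A^2\le2\sum_{i<j\text{ in }A}\gamma_{ij}\gamma_{ij}'+3\sum Y.$$
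Take expectations, and apply the independence of the copies, Cauchy–Schwarz, and Lemma 1(a). ∎

### 2.3. Exponential moments

Let $\eta$ be the largest of the numbers
$$W_2(n;h_1,[s,1])\quad(s<t_+),\qquad W_2(n;h_2,[0,s])\quad(s>t_-),$$
where $s$ ranges over grid points. Every cell is the first cell of one of the former intervals or the last cell of one of the latter. Lemma 4 and Eq. 4 therefore give, for $f=h$,
$$\max\rho^4\lesssim\eta,\qquad\rho_*^2\lesssim\eta^{1/3}.\tag{10}$$

**Lemma 6.** *There is an absolute $\eta_0>0$ for which the following holds whenever $\eta\le\eta_0$. Take $f=h_1$, $r=n$, and $J=J'=[s,1]$ for a grid point $s<t_+$. For any $A$, put $\xi=\xi_A$ and $\mathcal E=\mathbb E\xi^2+\mathbb E\sum Y$. Then*
$$\mathcal E\lesssim\eta,\qquad\mathbb Ee^{\xi+R}\lesssim1,\qquad\mathbb E\bigl[|\xi|^3e^{9|\xi|}+R^{3/2}e^{9R}\bigr]\lesssim\sqrt\eta\,\mathcal E.$$
*By reflection, the same holds for $h_2$ on $[0,s]$ with $s>t_-$.*

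*Proof.* Reveal the clusters from left to right. Let $\mathcal F_j$ record the cells of the first $j$ clusters and the fact that the $j$th has ended. Let $x_j$ be the contribution of cluster $j$ to $\xi$. All terms after the last cluster are zero.

Given $\mathcal F_j$, the remaining points form independent uniform samples on $[u,1]$ and $[u',1]$, where $u$ and $u'$ are the right endpoints of the last occupied cells. If $\max(u,u')\ge t_+$, all later $x_l$ and $Y_l$ vanish. Otherwise Lemma 5 applies. In both cases,
$$\mathbb E\Bigl[\Bigl(\sum_{l>j}x_l\Bigr)^2+\sum_{l>j}Y_l\Bigm|\mathcal F_j\Bigr]\lesssim\eta.\tag{11}$$
Taking $j=0$ gives $\mathcal E\lesssim\eta$. By Eqs. 8 and 10, we also have $x_j^4+w_j^2\lesssim\eta Y_j$.

Consider $R$ first. Since $e^{20w_j}\le1+Y_j$, Lemma 3 applies. Expanding $R^2$ and using Eq. 11 for the cross terms, we obtain
$$\mathbb E(e^{20R}-1)\lesssim\mathcal E,\qquad\mathbb ER^2\lesssim\eta\mathcal E.\tag{12}$$

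For $\xi$, let $\mu_j=\mathbb E[\sum_{l>j}x_l\mid\mathcal F_j]$. Then $\mu_j^2\lesssim\eta$, and we may assume $|\mu_j|\le1$. The martingale differences $d_j=x_j+\mu_j-\mu_{j-1}$ satisfy
$$\xi=\mu_0+\sum_jd_j,\qquad\mu_0^2+\mathbb E\sum_jd_j^2\le\mathcal E,\qquad\mathbb E\Bigl[\sum_{l>j}d_l^2\Bigm|\mathcal F_j\Bigr]\lesssim\eta.$$

If $|x_j|\le1$, then $|d_j|\le3$. Otherwise $|d_j|\le3|x_j|\le3k_j$, where $k_j$ is the size of the cluster. In either case, $d_j^2e^{40|d_j|}\lesssim d_j^2+Y_j$. Consequently,
$$\mathbb E[e^{\pm40d_j}\mid\mathcal F_{j-1}]\le1+a_j,\qquad a_j=C\,\mathbb E[d_j^2+Y_j\mid\mathcal F_{j-1}].$$
The product $\prod_je^{\pm40d_j}/(1+a_j)$ has expectation at most one. Cauchy–Schwarz and Lemma 3 give
$$\mathbb Ee^{\pm20\xi}\le e^{\pm20\mu_0}\Bigl(\mathbb E\prod_j(1+a_j)\Bigr)^{1/2}\le e^{\pm20\mu_0}(1+C\mathcal E).$$

Separating the cases $x_j^2\le\eta$ and $x_j^2>\eta$ shows that $d_j^4\lesssim\eta d_j^2+x_j^4$. Expanding the square then gives $\mathbb E(\sum d_j^2)^2\lesssim\eta\mathcal E$. With Burkholder's inequality, we conclude that
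$$\mathbb E(\cosh20\xi-1)\lesssim\mathcal E,\qquad\mathbb E\xi^4\lesssim\eta\mathcal E.\tag{13}$$

The remaining claims follow from Eqs. 12 and 13 by Cauchy–Schwarz, since $\xi^2e^{18|\xi|}\lesssim\cosh20\xi-1$ and $Re^{18R}\lesssim e^{20R}-1$. ∎

### 2.4. Joining the two halves

**Proposition 7.** *If $\eta\le\eta_0$, then, at slate size $n$,*
$$\sum_{d\ge3}W_d\lesssim\eta^{1/3}W_2,\qquad W_1^2\lesssim W_2\lesssim\eta.$$

*Proof.* Take $f=h$, $r=n$, and $J=J'=[0,1]$. Lemma 5 gives $W_1^2\le\mathbb EZ_1^2\lesssim W_2$.

*An exceptional event.* Let $\mathcal B$ be the event that some copy has at least $n/4$ points in $[0,t_-]$, or at least $n/4$ points in $[t_+,1]$, or that some cluster has size greater than $n/2$. In the last case, when the unordered points are exposed one at a time, some copy has at least $n/4$ points that fall in an already occupied cell. Each point does so with conditional probability at most $2\kappa\le2b$.

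Hence, even after one unordered point in each copy is fixed, $\mathcal B$ has probability at most $6\cdot2^n(2b)^{n/4-1}\lesssim4^{-n}$. Put $\Sigma=\sum_i\rho(U_i)^2$. Then
$$\mathbb E[3^n\Sigma\Sigma';\mathcal B]\lesssim\Bigl(\int_0^1\rho^2\Bigr)^2\lesssim\min(W_2,\eta).\tag{14}$$
The last step uses Eq. 10, Lemma 4, and $\int\rho^2=n^{-1}\sum_i\mathbb E\rho(U_i)^2$.

Lemma 2, applied to the whole sample, gives $|Z_2|\lesssim3^n\Sigma\Sigma'$ and $|\sum_{d\ge3}Z_d|\lesssim3^n\rho_*^2\Sigma\Sigma'$. Thus $\mathcal B$ contributes $O(\eta)$ to $W_2$ and $O(\eta^{1/3}W_2)$ to $\sum_{d\ge3}W_d$.

*The two halves.* Let $\xi^{(1)}$ be $\xi_A$ for $h_1$ and the lower $n/2$ ranks. Let $\xi^{(2)}$ be $\xi_A$ for $h_2$ and the upper $n/2$ ranks. Define $R^{(a)}$, $Y^{(a)}$, and $\mathcal E^{(a)}$ from $h_a$, as in Lemma 6.

Outside $\mathcal B$, each $\xi^{(a)}$ equals the corresponding sum for $h$. On $\mathcal B$, their squared difference is $\lesssim3^n\Sigma\Sigma'$ by Lemma 2. Also, $Y^{(a)}\le Y$. Lemma 5 and Eq. 14 now give $\mathcal E^{(a)}\lesssim W_2$.

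Outside $\mathcal B$, every cluster lies wholly in $[0,t_+]$ in both copies, or wholly in $[t_-,1]$ in both copies. On that event,
$$Z_1=\xi^{(1)}+\xi^{(2)},\qquad R\le R^{(1)}+R^{(2)},\qquad\sum Y\le\sum Y^{(1)}+\sum Y^{(2)}.$$
By Eq. 7, its contribution to $W_2$ is $\lesssim\mathcal E^{(1)}+\mathcal E^{(2)}\lesssim\eta$. Hence $W_2\lesssim\eta$.

*The higher degrees.* Eqs. 7 and 9 and Taylor's theorem give
$$\begin{aligned}\sum_{d\ge3}Z_d&\le e^{Z_1+\sum\tilde\zeta}-1-Z_1-\frac{Z_1^2}2-\sum\zeta\\&\le C(Z_1^2+R)^{3/2}e^{2(|Z_1|+R)}+\rho_*^2\sum Y.\end{aligned}$$
The last term has expectation $\lesssim\eta^{1/3}W_2$, by Lemma 5 and Eq. 10. Outside $\mathcal B$, the preceding term is at most a constant times
$$\sum_{a=1,2}\Bigl(|\xi^{(a)}|^3e^{9|\xi^{(a)}|}+(R^{(a)})^{3/2}e^{9R^{(a)}}\Bigr).$$
To see this, distinguish whether the largest of the four numbers $|\xi^{(a)}|,R^{(a)}$ exceeds one. Lemma 6 bounds the expectation of this sum by $C\sqrt\eta\,W_2$. ∎

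### 2.5. Proof of Theorem 2

It remains to show that $N$-similarity implies $\eta\lesssim\Delta$. We may assume $\eta>0$. Since $\Delta\le\Delta_0$, we may also assume that $N$ is large.

A ranking of $N$ items from each alternative can simulate a coin-flip slate of size $N$. Flipping each letter independently with probability $(1-\theta)/2$ replaces $h$ by $\theta h$. The same grid serves for $\theta h$, and $\eta$ becomes $\theta^4\eta$. Choose $\theta$ so that this equals $\eta'=\min(\eta,\eta_0)$.

By symmetry, suppose the maximum is attained by $\theta h_1$ on $[s,1]$. Let $P$ be the law of the corresponding $n$-letter coin-flip word, $\Lambda$ its likelihood ratio, and $q$ the degree-two part of $\Lambda$. With $\mathbb E_0$ denoting the uniform law,
$$\mathbb E_0q=0,\qquad\mathbb E_Pq=\mathbb E_0q^2=\eta'.$$
Eq. 9 and Lemma 6 give $\mathbb E_0\Lambda^2=\mathbb EZ\le\mathbb Ee^{Z_1+R}\lesssim1$. By hypercontractivity, $\mathbb E_Pq^2\le\|\Lambda\|_2\|q\|_4^2\lesssim\eta'$. Cauchy–Schwarz now yields
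$$\eta'^2\le2(\mathbb E_Pq^2+\mathbb E_0q^2)\cdot\mathbb E_0(\sqrt\Lambda-1)^2.$$
Thus the Hellinger affinity $\mathbb E_0\sqrt\Lambda$ is at most $1-c\eta'$. The likelihood ratio test on $M=\lceil C\log N/\eta'\rceil$ independent words therefore has both errors at most $N^{-3}$.

Now apply the following procedure to the single flipped word of length $N$, for every pair $0\le a\le a'\le N$:

1. Delete the first $a$ letters.
2. Replace the letters whose original rank exceeds $a'$ by fair signs.
3. If at least $Mn$ letters remain, draw $M$ disjoint random subwords of length $n$ and run the test.

Reject if any of these tests rejects. Under the null, this has probability at most $(N+1)^2N^{-3}<1/3$.

Under the alternative, take $a$ and $a'$ to be the actual numbers of scores below $s$ and $t_+$. Given $a$, the subwords are independent with law $P$. If $Mn\le bN/2$, enough letters remain with probability at least $0.9$, and the procedure rejects with probability greater than $2/3$. This contradicts $N$-similarity.

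Hence $Mn>bN/2$, which means $\eta'\lesssim\Delta$. For small enough $\Delta_0$, this forces $\eta'<\eta_0$, so $\eta=\eta'$. Proposition 7 completes the proof. ∎

## 3. The Exact Sample Complexity

For a uniform balanced word, odd moments vanish, $\mathbb Ey_1y_2=-1/(n-1)$, and $\mathbb Ey_1y_2y_3y_4=3/((n-1)(n-3))$. Since $\int h=0$, we have $\sum_ic_i=\sum_{i<j}c_{ij}=0$. Expanding the squares shows that $L^{(1)}$ and $L^{(2)}$ are centered and orthogonal, with
$$\|L^{(1)}\|^2=A_n,\qquad\|L^{(2)}\|^2=B_n.$$

Put $I=\int H^2$. For $n=4$, we have $c_{12}=12\int H(u)^2(1-u)\,du$ and $c_{34}=12\int H(u)^2u\,du$. Thus $L^{(2)}$ equals $2(c_{12}+c_{34})=24I$ on the two words $\pm(1,1,-1,-1)$. This is Lehmann's identity (5). By Lemma 1, and by Lemma 2 applied to $[0,1]$,
$$B_n\ge192I^2,\qquad I^2\lesssim W_2(m)\lesssim m^{10}I^2\quad(m\ge4).\tag{15}$$

**Lemma 8.** *For all alternatives and all even $n\ge4$, $W_2(n^+)\lesssim B_n$.*

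*Proof.* For bounded $n$, this follows from Eq. 15. For large $n$, apply Eq. 2 to $f(u,v)=h(u)h(v)$. When $k\le m<m'$,
$$\frac{\lambda_{m,k}}{\lambda_{m',k}}=\prod_{j<k}\Bigl(1-\frac{(m'-m)(2j+3)}{(m+3+j)(m'-j)}\Bigr).\tag{16}$$
In particular, $\lambda_{m,k}\le e^{-ck^2/m}\lambda_{2m,k}$ for all $k$. With Eq. 15, this gives, for every $m\ge4$ and $k_0\ge0$,
$$m(m-1)\sum_{k>k_0}\lambda_{m-2,k}\|f_k\|_2^2\lesssim m^{10}e^{-ck_0^2/m}I^2.\tag{17}$$

Let $n^-=n-\lceil20\sqrt n\rceil$. For $k\le n^{2/3}$, Eq. 16 gives $\lambda_{n^--2,k}\ge\lambda_{n^+-2,k}/2$. By Eq. 17, the larger $k$ contribute $O(I^2)$ to $W_2(n^+)$. Therefore $W_2(n^+)\lesssim W_2(n^-)$.

A coin-flip slate of size $n^-$ has more than $n/2$ items of some type with probability at most $1/400$. By Cauchy–Schwarz and hypercontractivity, this event carries at most $9/20$ of the second moment of its degree-two part. Lemma 1(b), applied to the other compositions, gives $B_n\ge\frac{11}{20}W_2(n^-)$. ∎

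*Proof of Theorem 1.* Put $p=L^{(1)}+L^{(2)}$. Apply Theorem 2 at size $n^+\le2n$. With Eq. 3 and Lemma 8, it gives, for small enough $\Delta$,
$$\|L-1-p\|^2\lesssim\Delta^{1/3}\Phi_n,\qquad\|p\|^2=\Phi_n\lesssim\sqrt\Delta.\tag{18}$$

Take any sequence of instances with $\Delta\to0$, and trial counts $T$ with $T\Phi_n\to\nu\in(0,\infty)$. Under the null, $X=L-1$ is centered and $T\,\mathbb EX^2\to\nu$. For every $x>0$,
$$T\,\mathbb E[X^2;|X|>x]\le16x^{-2}T\,\mathbb Ep^4+4T\|X-p\|^2\to0,$$
by hypercontractivity and Eq. 18. This is Lindeberg's condition.

Over the $T$ trials, it follows that $\sum_tX_t$ converges in law to $\mathcal N(0,\nu)$, while $\max_t|X_t|\to0$ and $\sum_tX_t^2\to\nu$ in probability. The log-likelihood ratio is therefore
$$\sum_t\log(1+X_t)=\sum_tp(y^t)-\frac{T\Phi_n}2+o_{\mathbb P}(1).$$
It converges in law to $\mathcal N(-\nu/2,\nu)$. By Le Cam's lemmas, the same expansion holds under the alternative, with limit $\mathcal N(\nu/2,\nu)$.

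By the Neyman–Pearson lemma, the smallest achievable maximum of the two errors tends to $\mathbb P(\mathcal N(0,1)>\sqrt\nu/2)$. The Quadratic test has the same limiting errors. This limit is strictly decreasing in $\nu$, and equals $\delta$ at $\nu=8\,\mathrm{inverf}(1-2\delta)^2$. Since the optimal error is nonincreasing in $T$, Eq. 1 holds along the sequence. The sequence was arbitrary, so the convergence is uniform. ∎

## 4. The Logarithm Is Necessary

*Proof of Theorem 3.* Let $h=1$ on $[\frac12-\frac\ell n,\frac12)$, let $h=-1$ on $[\frac12,\frac12+\frac\ell n]$, and let $h=0$ elsewhere. Call the union of these two intervals the *band*. In a sample of size $m$, let $M$ be the number of points in the band, with mean $\mu=2m\ell/n$. Order statistic densities are $O(\sqrt m)$ near $1/2$, so each $U_i$ lies in the band with probability $\lesssim\mu/\sqrt m$.

*Similarity.* Let $O\le M$ count the ranks at which two independent copies both lie in the band. Then
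$$\sum_{d\ge1}W_d(m)\le\mathbb E[2^O-1]\le\mathbb E[O2^M]\lesssim\frac\mu{\sqrt m}\,\mathbb E[M2^M]\lesssim\frac{\mu^2e^\mu}{\sqrt m}.$$
For $m=(2N)^+\le4N$, we have $\mu\le\frac14\log n$, and the bound tends to zero. By Eq. 3, the alternatives are $N$-similar for large $n$.

*The formula.* We have $\sum_i|c_i|\le\mu$ and $\sum_{i<j}|c_{ij}|\le\mu^2$, and each of these coefficients is $\lesssim\mu/\sqrt m$. Taking $m=n^+$ in Eq. 3 gives $\Phi_n\lesssim\ell^3/\sqrt n$.

*A better test.* Simulate a coin-flip slate of size $n/2$, and put $k=\lfloor\ell/4\rfloor$. Let $X$ count the ranks within $10\sqrt n$ of $n/4$ at which $k$ consecutive plus signs begin. Let $X_0$ be the same count after the letters in the band are replaced by fair signs. Then $X_0$ has the null law, $\mathrm{Var}\,X_0\lesssim\sqrt n\,k2^{-k}$, and $|X-X_0|\le M+k$.

With probability at least $0.8$, the positive half of the band contains at least $k$ points and begins at one of the counted ranks. The strings of $k$ letters that meet the band contribute at most $\mathbb E(M+k)2^{-k}$ to $\mathbb EX_0$. Thus $\mathbb EX-\mathbb EX_0\ge1/2$ for large $\ell$.

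For large $n$, we also have $\mathrm{Var}\,X\lesssim\sqrt n\,k2^{-k}$. Chebyshev's inequality gives $T_n(1/3)\lesssim\sqrt n\,k2^{-k}$. Hence $T_n(1/3)\,\Phi_n\lesssim\ell^42^{-\ell/4}$. ∎

## 5. Unknown Alternatives

*Proof of Theorem 4, upper bound.* Set $k_0=C\sqrt{n\log n}$. On balanced words, consider the linear functions and the functions $\sum_{i<j}\pi(i,j)y_iy_j$, where $\pi$ is a polynomial of degree at most $k_0$. Center them under the null, and let $\mathcal V$ be their span. Its dimension is $\lesssim n\log n$.

If $f$ is a polynomial of degree at most $k_0$, the Dirichlet moment formula shows that $\mathbb Ef(U_i,U_j)$ is a polynomial in $(i,j)$ of degree at most $k_0$. Also, $\|\sum_{i<j}a_{ij}y_iy_j\|^2\le n^2\sum_{i<j}a_{ij}^2$ for any coefficients. Eqs. 2, 15, and 17 therefore place $p$ within distance $\sqrt{\Phi_n}/10$ of $\mathcal V$, if the constant in $k_0$ is large. Decreasing $\Delta_0$ if necessary, Eq. 18 shows that the projection of $L-1$ onto $\mathcal V$ has squared norm at least $\Phi_n/2$.

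Let $\psi(y)$ be the vector of values of an orthonormal basis of $\mathcal V$. Under the null, it has mean zero and identity covariance. Under the alternative, its mean $\mu$ satisfies $|\mu|^2\ge\phi/2$. Its covariance has bounded operator norm, because every $q\in\mathcal V$ satisfies
$$\mathbb E_0[Lq^2]\le\|L\|\,\|q\|_4^2\lesssim\|q\|^2.$$

Average $\psi$ over each of two independent batches of $T$ trials, and take the inner product of the two averages. This statistic has mean $|\mu|^2$ and variance $\lesssim|\mu|^2/T+n\log n/T^2$. For $T=\lceil C\sqrt{n\log n}/\phi\rceil$, Chebyshev's inequality shows that rejecting above $\phi/4$ has both errors at most $1/3$.

*Lower bound.* The densities of $U_1,\dots,U_n$ form a basis of the polynomials of degree less than $n$. For each $\omega\in\{\pm1\}^{n/2}$, there is therefore a polynomial $g_\omega$ with
$$(\mathbb Eg_\omega(U_i))_{i\le n}=(\omega_1,-\omega_1,\omega_2,-\omega_2,\dots).$$
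These entries sum to zero, so $\int g_\omega=0$.

Take $h=\epsilon g_\omega$, where $\epsilon^2n^2/(n-1)=\phi$. Then $\Phi_n\ge A_n=\phi$. For small $\phi$, we have $|h|\le1$, and the sufficient condition following Theorem 1 gives $\Delta\le\Delta_0$. The likelihood ratios satisfy
$$\mathbb E_0[L_\omega L_{\omega'}]=1+\frac{2\phi}n\,\omega\cdot\omega'+O_n(\phi^{3/2}).$$

Draw $\omega$ uniformly and run $T\le\sqrt n/(2\phi)$ trials. The $\chi^2$ divergence of this mixture from the null is at most
$$\mathbb E_{\omega,\omega'}\exp\Bigl(\frac{2T\phi}n\,\omega\cdot\omega'+O_n(T\phi^{3/2})\Bigr)-1\le\exp\Bigl(\frac14+O_n(\sqrt\phi)\Bigr)-1.$$
For small $\phi$, the total variation distance is less than $1/3$. No test can then have both errors at most $1/3$ for all $\omega$. ∎
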